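# A Short Proof of a Corrected Limit Theorem for Least Absolute Deviation Estimates in Functional Coefficient Partially Linear Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Feng, Zuo and Liu stated a central limit theorem for marginally integrated local linear $L_1$ estimators in the functional coefficient partially linear model. The statement is false as printed, and we give a short proof of a corrected one. We assume that the smoothing variables lie in a compact rectangle, and that regularity conditions, including a conditional moment bound of order above $8/3$ on the regressors, hold along the lines of integration. The kernels may be asymmetric and discontinuous, but must have mass on both sides of zero. The estimators, bandwidth, rate and leading bias are unchanged. The variances change, and the centring acquires a deterministic $o(h^2)$ term, which can be dropped under Hölder conditions of order above $1/2$.

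## 1. Introduction

The subject of this paper is the functional coefficient partially linear regression model of Wong et al. [1],

$$Y=a_0(X)+\sum_{j=1}^p a_j(U)Z_j+\varepsilon. \tag{1.1}$$

Here $X$ and $U$ are scalar covariates, $\mathbf Z=(Z_1,\dots,Z_p)^\top$, and the functions $a_0$ and $\mathbf a=(a_1,\dots,a_p)^\top$ are unknown. Feng, Zuo and Liu [2] estimate them by local linear least absolute deviations followed by marginal integration [3]. Their main result, Theorem 3.3, asserts asymptotic normality at rate $\sqrt{nh}$ for a bandwidth $h$ of order $n^{-1/6}$.

That theorem cannot be proved as printed. Its variances are wrong, its centring needs more smoothness than is assumed, and its hypotheses can leave the estimators undetermined. The argument in [2] also has a gap. It expands one local fit with error $o_p(h^2)$ and then averages $n$ fits, whereas the limit law lives on the smaller scale $(nh)^{-1/2}\asymp h^{5/2}$.

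The usual way to justify such averaging is a uniform Bahadur representation. Chaudhuri [4] gave a pointwise representation for local polynomial quantiles. Kong, Linton and Xia [5] proved a uniform one and applied it to marginal integration in additive models; theirs is the closest limit theorem known to us. Guerre and Sabbah [6] obtained uniformity through a bracketing inequality. The results in [5, 6] are more general than ours in other directions, but they require Lipschitz kernels and smoother densities, and they have no unbounded regressor $\mathbf Z$. Boente and Martínez [7] treat marginal integration for smooth loss functions.

Our proof has two steps.

* Each local minimiser is located by evaluating a subgradient at a single lattice point.
* The Efron–Stein inequality shows that the nonlinear part of the averaged fit is asymptotically constant.

There is no preliminary consistency proof, no expansion of the objective function, and no chaining or other control of a random process between grid points. The probabilistic tools are the two textbook inequalities in the Appendix and Lindeberg's theorem.

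Locating an estimator through monotonicity or convexity is an old idea; see Jurečková [8] and Hjort and Pollard [9]. Our first step is closest to Niemiro [10], who controls subgradients on a finite net and extends the bound to a whole neighbourhood. We do without the extension.

Section 2 gives the assumptions and the estimators, and Section 3 the theorem. Section 4 contains counterexamples to the printed statement. The proof is in Section 5.

## 2. Least Absolute Deviation Estimate

The observations $(Y_i,X_i,U_i,\mathbf Z_i)$, $1\le i\le n$, are i.i.d. from (1.1). We suppose that $T=(X,U)$ takes values in a compact rectangle $\mathcal R=\mathcal X\times\mathcal U$ with $(x_0,u_0)$ in its interior. Local fits are needed on the cross

$$\mathcal C=(\{x_0\}\times\mathcal U)\cup(\mathcal X\times\{u_0\}).$$

Let $\mathcal N$ be a compact neighbourhood of $\mathcal C$ relative to $\mathcal R$. The numbering below matches that of [2].

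**Assumptions**

1. The functions $\omega(t)=E(\mathbf Z\mid T=t)$ and $\Omega(t)=E(\mathbf Z\mathbf Z^\top\mid T=t)$ are continuous on $\mathcal N$, and $\Gamma=\Omega-\omega\omega^\top$ is positive definite there.
2. $h\asymp n^{-1/6}$.
3. Given $T=t\in\mathcal N$, the error is independent of $\mathbf Z$ and has median zero and density $g(y\mid t)$. This density is jointly continuous at every point $(0,t)$, and $g(t):=g(0\mid t)>0$.
4. The density $f$ of $T$ is continuous and positive on $\mathcal N$. The densities $f_1$ of $X$ and $f_2$ of $U$ are continuous on $\mathcal X$ and $\mathcal U$.
5. $a_0\in C^2(\mathcal X)$ and $a_1,\dots,a_p\in C^2(\mathcal U)$.
6. The kernels $K_1,K_2$ are bounded probability densities supported in some $[-C_0,C_0]$. Each has positive mass on both sides of zero.
7. $\sup_{t\in\mathcal N}E(\|\mathbf Z\|^\nu\mid T=t)<\infty$ for some $\nu>8/3$.

One further condition is used only to simplify the centring.

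**(H)** The functions $a_0'',\dots,a_p''$, and the functions $f,g,\omega,\Omega$ on $\mathcal N$, are Hölder continuous of some order greater than $1/2$. Moreover, $|g(y\mid t)-g(0\mid t)|\le C|y|^{1/2}$ for small $|y|$, uniformly in $t\in\mathcal N$.

For $k=1,2$, put $\mu_j(k)=\int v^jK_k(v)\,dv$, $m_k=\mu_1(k)$, $s_k^2=\mu_2(k)-m_k^2$, and

$$\lambda_k=\frac{\mu_2(k)^2-m_k\mu_3(k)}{s_k^2},\qquad \pi_k(v)=1-\frac{m_k(v-m_k)}{s_k^2},$$

$$\gamma_k=\int K_k^2,\qquad \gamma_k^*=\int\pi_k^2K_k^2.$$

### 2.1. Local Fits and Their Averages

For $t=(x,u)$, let $(\hat a_0(t),\hat b_0(t),\hat{\mathbf a}(t),\hat{\mathbf b}(t))$ be any measurably chosen minimiser of

$$\sum_{i=1}^n\big|Y_i-a_0-b_0(X_i-x)-\{\mathbf a+(U_i-u)\mathbf b\}^\top\mathbf Z_i\big|\,K_1\Big(\frac{X_i-x}h\Big)K_2\Big(\frac{U_i-u}h\Big). \tag{2.1}$$

The estimators of [2] are

$$\tilde a_0(x_0)=\frac1n\sum_{k=1}^n\hat a_0(x_0,U_k),\qquad \tilde{\mathbf a}(u_0)=\frac1n\sum_{k=1}^n\hat{\mathbf a}(X_k,u_0). \tag{2.2}$$

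## 3. Asymptotic Theory

**Theorem 3.1.** *In the setting of Section 2, let Assumptions (1)–(7) hold. There are deterministic sequences $\Delta_n=o(h^2)$ and $\boldsymbol\Delta_n=o(h^2)$ such that*

$$\sqrt{nh}\,\Big\{\tilde a_0(x_0)-a_0(x_0)-\tfrac12h^2\lambda_1a_0''(x_0)-\Delta_n\Big\}\xrightarrow{d}N(0,\sigma^2), \tag{3.1}$$

$$\sqrt{nh}\,\Big\{\tilde{\mathbf a}(u_0)-\mathbf a(u_0)-\tfrac12h^2\lambda_2\mathbf a''(u_0)-\boldsymbol\Delta_n\Big\}\xrightarrow{d}N_p(\mathbf 0,\Sigma), \tag{3.2}$$

*where*

$$\sigma^2=\int_{\mathcal U}\Big[\frac{\gamma_1^*+\gamma_1\,\omega^\top\Gamma^{-1}\omega}{4fg^2}\Big](x_0,u)\,f_2(u)^2\,du, \tag{3.3}$$

$$\Sigma=\int_{\mathcal X}\Big[\frac{\gamma_2\Gamma^{-1}+(\gamma_2^*-\gamma_2)\Omega^{-1}}{4fg^2}\Big](x,u_0)\,f_1(x)^2\,dx. \tag{3.4}$$

*If (H) also holds, one may take $\Delta_n=0$ and $\boldsymbol\Delta_n=\mathbf 0$.*

*Remark 3.2.* Under (H), the centring is exactly that of [2]. For symmetric kernels, $\lambda_k=\mu_2(k)$ and $\gamma_k^*=\gamma_k$. No moment of $\varepsilon$ is required.

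*Remark 3.3.* Assumption (7) replaces the condition $\max_i\|\mathbf Z_i\|=o_p(n^{1/3})$ of [2], which is equivalent to $P(\|\mathbf Z\|>z)=o(z^{-3})$. Ours holds whenever this tail bound holds conditionally on $T=t$, uniformly on $\mathcal N$. In particular, ours is weaker when $\mathbf Z$ and $T$ are independent. In general neither condition implies the other.

## 4. Counterexamples

These examples show that the printed theorem needs amendment; we do not claim that our assumptions are the weakest possible. Each example satisfies the assumptions of [2], and none is used in Section 5.

Unless stated otherwise, $p=1$, $a_0=a_1=0$, $(x_0,u_0)=(0,0)$, $h=n^{-1/6}$, and the kernels are Epanechnikov. Also, $T$ is uniform on $[-\frac12,\frac12]^2$, $Z$ is uniform on $\{-1,1\}$, $\varepsilon\sim N(0,s^2)$, and these three are independent.

*Example 4.1 (the variances).* Both variances printed in [2] equal $\gamma_1/4$, whatever $s$ is. Choose the minimiser of least norm in (2.1). Doubling the errors then doubles the estimators, so the printed limit cannot hold for both $s=1$ and $s=2$. The correct variance is $\pi s^2\gamma_1/2$.

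*Example 4.2 (the centring).* Take $a_0(x)=|x|^{5/2}$. Then $a_0''(0)=0$, and $a_0''$ is Hölder of order $1/2$. In the notation of Section 5, at inner points $t=(0,u)$ the matrix $H_t$ is diagonal and $r_i=h^{5/2}|V_{i1}|^{5/2}$. The first coordinate of $\Pi H_t^{-1}\beta_t$ is therefore $bh^{5/2}$, where $b=\int|v|^{5/2}K_1(v)\,dv>0$. Using this in (5.10), with $\kappa=O(h^{3/4})$, gives

$$\sqrt{nh}\,\tilde a_0(0)\xrightarrow{d}N(b,\sigma^2).$$

So $\Delta_n$ cannot be omitted in general, and Hölder order $1/2$ for $a_0''$ is not enough in (H).

*Example 4.3 (undetermined fits).* The estimator $\tilde a_0(x_0)$ can be given any value, with probability tending to one, in each of the following cases.

* $T$ is uniform on $\{0<u<x<1\}$ and $(x_0,u_0)=(\frac12,\frac14)$. For small $h$, all weights at $(x_0,U_k)$ vanish when $U_k>\frac34$.
* $K_2$ vanishes on $(-\infty,0]$. All weights at $(x_0,\max_kU_k)$ vanish.
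* $Z\equiv1$, so that $\Omega=1$ but $\Gamma=0$. Then (2.1) depends on $a_0$ and $a_1$ only through their sum.

*Example 4.4 (the moment condition).* The condition on $\max_i|Z_i|$ in [2] is insufficient even together with our Assumptions (1)–(6).

Let $K_1$ be uniform on a symmetric, compact, nowhere dense set $E_0\subset[-1,1]$ of positive measure. The function $\max_{|v|\le1}\min_{j\le m}\operatorname{dist}(y_j-v,E_0)$ is continuous and positive for $y\in[-2,2]^m$. Hence, for some $l_m>0$, any $m$ points of $[-2,2]$ are missed by $v+E_0$ for all $v$ in some subinterval of $[-1,1]$ of length $l_m$. Choose $m(n)\to\infty$ with $l_{m(n)}\ge n^{-1/2}$ for large $n$.

Given $T=t$, let $Z=\pm q(t)^{-1/2}$ with probability $q(t)/2$ each, and $Z=0$ otherwise. Here $0<q\le1$, and $q(t)/\|t\|^4\to\infty$ as $t\to0$, so slowly that $n\int_{\|t\|\le3h}q=o(m(n))$. Then $\omega=0$, $\Omega=1$, and

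$$P(|Z|>z)\le z^{-2}\operatorname{Leb}\{q<z^{-2}\}=o(z^{-3}).$$

With probability tending to one, at most $m(n)$ observations with $\|T_i\|\le3h$ have $Z_i\ne0$, and every subinterval of $[-h,h]$ of length $hn^{-1/2}$ contains some $X_k$. Some fit at $(X_k,0)$ then uses only observations with $Z_i=0$, so $\tilde a_1(0)$ is arbitrary.

## 5. Proofs of the Main Results

Throughout, $n$ is large, $C$ and $c$ are positive constants, and bounds are uniform in $t=(x,u)\in\mathcal C$. Note that $n\asymp h^{-6}$. We may assume $\nu\le3$. Set

$$\tau=h^{-4/\nu},\qquad \rho=h^4\tau=\tau^{1-\nu},\qquad \ell=\log^2n.$$

Since $\nu>8/3$,

$$h^{3/2}\tau\to0,\qquad \rho\ell=o(h^{5/2}),\qquad \tau^{2-\nu}=o(h). \tag{5.1}$$

**The local problem.** Put $V_i=(T_i-t)/h$, $\zeta_i=1+\|\mathbf Z_i\|$, $w_i=K_1(V_{i1})K_2(V_{i2})/(nh^2)$ and $D_i=D(V_i,\mathbf Z_i)$, where

$$D(v,z)=\big(1,\ z^\top,\ v_1-m_1,\ (v_2-m_2)z^\top\big)^\top.$$

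The functions fitted in (2.1) are the $D_i^\top\theta$, with $\theta=(\theta_1,\theta_2,\theta_3,\theta_4)\in\mathbb R^{2p+2}$ split into the same blocks. The coefficients $(a_0,\mathbf a)$ are recovered as

$$\Pi\theta=(\theta_1-m_1\theta_3,\ \theta_2-m_2\theta_4).$$

Let $\theta_t$ correspond to the true values and first derivatives at $t$. When $w_i>0$, we have $\|D_i\|\le C\zeta_i$, and Taylor's formula gives $Y_i=D_i^\top\theta_t+r_i+\varepsilon_i$ with

$$r_i=\tfrac12h^2\{a_0''(x)V_{i1}^2+V_{i2}^2\,\mathbf a''(u)^\top\mathbf Z_i\}+o(h^2)\zeta_i. \tag{5.2}$$

The estimation error $\hat\delta_t=\hat\theta_t-\theta_t$ minimises the convex function $\sum_iw_i|D_i^\top\delta-r_i-\varepsilon_i|$. A subgradient of this function is

$$\Psi_t(\delta)=\sum_iw_iD_i\operatorname{sgn}(D_i^\top\delta-r_i-\varepsilon_i).$$

Consequently

$$\Psi_t(\delta)^\top(\hat\delta_t-\delta)\le0\quad\text{for all }\delta. \tag{5.3}$$

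This is the only property of $\hat\delta_t$ that we use.

Let $\xi_i=\xi_i(t)=w_iD_i1\{\zeta_i\le\tau\}$. The assumptions give

$$w_i\le Ch^4,\qquad \|\xi_i\|\le C\rho,\qquad nE(w_1\zeta_1^\nu)\le C,\qquad nE\|\xi_1\|^2\le Ch^4. \tag{5.4}$$

For $\delta$ in the ball $B=\{\|\delta\|\le h^{3/2}\}$, define

$$S_t=\sum_i\xi_i\operatorname{sgn}\varepsilon_i,\qquad J_i(\delta)=\xi_i\{\operatorname{sgn}(D_i^\top\delta-r_i-\varepsilon_i)+\operatorname{sgn}\varepsilon_i\},$$

$$M_t(\delta)=nEJ_1(\delta),\qquad H_t=2nE\{g(T_1)\xi_1D_1^\top\},\qquad \beta_t=2nE\{g(T_1)\xi_1r_1\}.$$

Call $t$ *inner* if $t+h[-C_0,C_0]^2\subset\mathcal R$. Finally, put

$$\Lambda=\begin{pmatrix}1&\omega^\top\\ \omega&\Omega\end{pmatrix},\qquad G=\operatorname{diag}(\Lambda,\ s_1^2,\ s_2^2\Omega).$$

The first lemma concerns only deterministic quantities.

**Lemma 5.1.** *Let Assumptions (1)–(7) hold.*

*(a) We have $\|H_t\|+\|H_t^{-1}\|\le C$ and $\|\beta_t\|\le Ch^2$. At inner points, $H_t=2(fgG)(t)+o(1)$ and*

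$$\Pi H_t^{-1}\beta_t=\tfrac12h^2\big(\lambda_1a_0''(x),\ \lambda_2\mathbf a''(u)\big)+o(h^2). \tag{5.5}$$

*Under (H), the last error is $o(h^{5/2})$.*

*(b) The map $M_t$ extends to a $C$-Lipschitz bijection of $\mathbb R^{2p+2}$ with a $C$-Lipschitz inverse $F_t$. For some $\kappa=\kappa_n\to0$, the map $\chi_t(s)=F_t(s)-H_t^{-1}s$ is $\kappa$-Lipschitz, and*

$$\|\chi_t(s)-H_t^{-1}\beta_t\|\le\kappa(h^2+\|s\|). \tag{5.6}$$

*If $g(y\mid t)$ satisfies the inequality in (H), then $\kappa=O(h^{3/4})$.*

*Proof of Lemma 5.1.* (a) The bounds on $\|H_t\|$ and $\|\beta_t\|$ follow from (5.4). Removing the truncation changes $H_t$ and $h^{-2}\beta_t$ by $O(\tau^{2-\nu})=o(h)$.

For each $t$ there is a quadrant $Q$ such that $t+hv\in\mathcal N$ for all $v\in Q\cap[-C_0,C_0]^2$. Since $fg\Lambda$ is uniformly positive definite on $\mathcal N$,

$$\theta^\top H_t\theta\ge c\int_Q\big\{(\theta_1+(v_1-m_1)\theta_3)^2+\|\theta_2+(v_2-m_2)\theta_4\|^2\big\}K_1(v_1)K_2(v_2)\,dv-o(1)\|\theta\|^2.$$

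By Assumption (6), the integral is a positive definite form for each of the four quadrants. This bounds $H_t^{-1}$.

Now let $t$ be inner. Take independent $v_1\sim K_1$, $v_2\sim K_2$ and $z$ distributed as $\mathbf Z$ given $T=t$. Write

$$D=D(v,z),\qquad q=a_0''(x)v_1^2+v_2^2\,\mathbf a''(u)^\top z.$$

Then $E(DD^\top)=G(t)$. A change of variables, continuity and (5.2) give

$$H_t=2(fgG)(t)+o(1),\qquad h^{-2}\beta_t=(fg)(t)E(Dq)+o(1).$$

Both errors are $o(h^{1/2})$ under (H).

The vector $G^{-1}E(Dq)$ consists of the coefficients of the least squares projection of $q$ on the coordinates of $D$. By independence, this projection replaces each $v_k^2$ by its linear regression on $v_k$, whose intercept is $\lambda_k$. Since $\Pi$ reads off the coefficients of $1$ and $z$ at $v=0$, we obtain (5.5).

(b) We have

$$E\{\operatorname{sgn}(s-\varepsilon)+\operatorname{sgn}\varepsilon\mid T,\mathbf Z\}=2\int_0^sg(y\mid T)\,dy.$$

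Thus $M_t(\delta)=H_t\delta-\beta_t+\psi_t(\delta)$ on $B$, where

$$\psi_t(\delta)=2nE\Big[\xi_1\int_0^{D_1^\top\delta-r_1}\{g(y\mid T_1)-g(0\mid T_1)\}\,dy\Big].$$

When $\xi_1\neq0$, the integration variable satisfies $|y|\le Ch^{3/2}\zeta_1\le Ch^{3/2}\tau\to0$. By Assumption (3) and compactness of $\mathcal N$, the integrand tends to zero uniformly. So by (5.4), for some $\kappa'\to0$, the map $\psi_t$ is $\kappa'$-Lipschitz on $B$ and $\|\psi_t(0)\|\le\kappa'h^2$. The inequality in (H) gives $\kappa'=O(h^{3/4})$, because $nE(w_1\zeta_1^{5/2})\le C$.

Extend $\psi_t$, and hence $M_t$, by composing $\psi_t$ with the nearest point projection onto $B$. This keeps the Lipschitz constant. The equation $M_t(\delta)=s$ now reads

$$\delta=H_t^{-1}\{s+\beta_t-\psi_t(\delta)\}.$$

The right side is a contraction in $\delta$ with constant at most $1/2$. The solution $F_t(s)$ therefore exists, is unique, is $C$-Lipschitz in $s$, and satisfies $\|F_t(s)\|\le C(h^2+\|s\|)$. As $\chi_t=H_t^{-1}(\beta_t-\psi_t\circ F_t)$, the claims hold with $\kappa=C\kappa'$. ∎

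From now on let $t_k=(x_0,U_k)$. The case $t_k=(X_k,u_0)$ is the same with the two coordinates interchanged. With $I_i=1\{|X_i-x_0|\le C_0h\}$,

$$w_i(t_k)\le Ch^4I_i\,1\{|U_i-U_k|\le C_0h\},\qquad E(I_i\zeta_i^\nu)\le Ch. \tag{5.7}$$

**Lemma 5.2.** *Under Assumptions (1)–(7),*

$$\frac1n\sum_{k=1}^n\|\hat\delta_{t_k}-F_{t_k}(S_{t_k})\|=o_p(h^{5/2}).$$

*Proof of Lemma 5.2.* Let $L_t=\sum_iw_i\|D_i\|1\{\zeta_i>\tau\}$, so that

$$\Big\|\Psi_t(\delta)-\sum_iJ_i(\delta)+S_t\Big\|\le L_t.$$

We have $\zeta_i1\{\zeta_i>\tau\}\le\rho\zeta_i^\nu$. Applying (5.4) to the terms $i\ne k$ and (5.7) to the term $i=k$ gives $EL_{t_k}\le C\rho$. Applying (5.7) to all terms gives $E\max_kL_{t_k}\le C\rho/h$.

Fix $t$ and $\delta\in B$. The term $J_i(\delta)$ has norm at most $C\rho$, and it vanishes unless $|\varepsilon_i|\le Ch^{3/2}\zeta_i$. Hence

$$nE\|J_1(\delta)\|^2\le Ch^4h^{3/2}\,nE(w_1\zeta_1^31\{\zeta_1\le\tau\})\le Ch^{11/2}\tau^{3-\nu}=C\rho^2h^{3/2}\tau\le C\rho^2.$$

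By Bernstein's inequality (A.1), applied coordinatewise, each of the bounds

$$\Big\|\sum_iJ_i(\delta)-M_t(\delta)\Big\|\le\rho\ell,\qquad \|S_t\|\le h^2\ell$$

fails with probability at most $Ce^{-c\ell}$. The same holds at $t=t_k$, with other constants $C,c$. Indeed, replacing the $k$th observation in the sums by an independent copy makes the sample independent of $t_k$ and changes each sum by only $O(\rho)$.

The lattice $\rho\mathbb Z^{2p+2}$ has polynomially many points in $B$. By a union bound and Markov's inequality, with probability tending to one,

$$\|\Psi_t(\delta)-M_t(\delta)+S_t\|\le\rho\ell+L_t,\qquad \|S_t\|\le h^2\ell,\qquad L_t\le\rho\ell/h \tag{5.8}$$

for all $t\in\{t_1,\dots,t_n\}$ and all lattice points $\delta\in B$.

Work on this event, fix $t=t_k$, and drop the subscript. Suppose that $R=\hat\delta-F(S)$ is nonzero, and put

$$e=R/\|R\|,\qquad \eta=4(\rho\ell+L).$$

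Let $\delta$ be a lattice point nearest to $F(S+\eta e)$. By (5.1) and (5.8), $\|\delta\|\le C(h^2+\|S\|+\eta)=o(h^{3/2})$, so $\delta\in B$. Since $F$ and $M$ are Lipschitz, (5.8) gives

$$\|\delta-F(S)\|\le C\eta,\qquad \|\Psi(\delta)-\eta e\|\le\eta/4+C\rho\le\eta/2.$$

Now apply (5.3) at this one point:

$$\tfrac12\eta\|R\|\le\Psi(\delta)^\top R\le\Psi(\delta)^\top\{\delta-F(S)\}\le C\eta^2.$$

Thus $\|R\|\le C(\rho\ell+L_{t_k})$ for every $k$. The average of these bounds is $O_p(\rho\ell)=o_p(h^{5/2})$. ∎

*Proof of Theorem 3.1.* The error $\tilde a_0(x_0)-a_0(x_0)$ is the first coordinate of $n^{-1}\sum_k\Pi\hat\delta_{t_k}$. By Lemma 5.2, this vector equals $A+W+o_p(h^{5/2})$, where

$$A=\frac1n\sum_k\Pi H_{t_k}^{-1}S_{t_k},\qquad W=\frac1n\sum_k\Pi\chi_{t_k}(S_{t_k}). \tag{5.9}$$

Given all the covariates, the signs $\operatorname{sgn}\varepsilon_i$ with $T_i\in\mathcal N$ are independent and uniform on $\{-1,1\}$. In particular, $E\|S_{t_k}\|^2\le Ch^4$ by (5.4).

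*The term $W$ gives the centring.* By (5.6),

$$EW=E(\Pi H_{t_1}^{-1}\beta_{t_1})+O(\kappa h^2). \tag{5.10}$$

The point $t_1$ fails to be inner with probability $O(h)$, and this event contributes $O(h^3)$. By (5.5), the first coordinate of $EW$ is $\frac12h^2\lambda_1a_0''(x_0)+\Delta_n$ with $\Delta_n=o(h^2)$. Under (H) we get $\Delta_n=o(h^{5/2})$, so it can be dropped from (3.1).

Next replace the first observation by an independent copy, and mark the new quantities with a star. The term $k=1$ of $W$ changes by $O(h^2/n)$ in $L^2$. The other terms together change by at most

$$\frac{C\kappa}n\sum_{k\ge2}\big(\|\xi_1(t_k)\|+\|\xi_1^*(t_k)\|\big).$$

Given the first observation, the number of $k\ge2$ with $|U_k-U_1|\le C_0h$ is binomial, with second moment $O(n^2h^2)$. So (5.7) gives

$$E\Big(\frac1n\sum_{k\ge2}\|\xi_1(t_k)\|\Big)^2\le Ch^8h^2E(I_1\zeta_1^2)\le Ch^{11}.$$

By the Efron–Stein inequality (A.2),

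$$E\|W-EW\|^2\le Cn\,(h^4/n^2+\kappa^2h^{11})=o(h^5).$$

Therefore $W=EW+o_p(h^{5/2})$.

*The term $A$ gives the normal limit.* The coefficient of $\operatorname{sgn}\varepsilon_i$ in $A$ is $n^{-1}\sum_k\Pi H_{t_k}^{-1}\xi_i(t_k)$. Its summands are bounded by $C\rho$. Given observation $i$, those with $k\ne i$ are i.i.d. with mean

$$\bar\xi_i=\int_{\mathcal U}\Pi H_{(x_0,u)}^{-1}\,\xi_i(x_0,u)f_2(u)\,du.$$

The coefficient thus differs from $\bar\xi_i$ by a quantity with second moment $O(\rho^2/n)$. By conditional orthogonality of the signs,

$$E\Big\|A-\sum_i\bar\xi_i\operatorname{sgn}\varepsilon_i\Big\|^2\le C\rho^2=o(h^5).$$

The vectors $\sqrt{nh}\,\bar\xi_i\operatorname{sgn}\varepsilon_i$ are i.i.d., centred, and bounded by $C\rho h^{-5/2}\to0$. Lindeberg's condition holds, and it remains to compute the limit of the covariance $n^2hE(\bar\xi_1\bar\xi_1^\top)$.

Block inversion of $G$ gives

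$$\varphi(v_1,v_2,z):=\Pi G^{-1}D(v,z)=\begin{pmatrix}\pi_1(v_1)-\omega^\top\Gamma^{-1}(z-\omega)\\[2pt] \Gamma^{-1}(z-\omega)+\{\pi_2(v_2)-1\}\Omega^{-1}z\end{pmatrix}.$$

When $z$ has mean $\omega$ and second moment matrix $\Omega$, the two blocks have second moments

$$\pi_1(v_1)^2+\omega^\top\Gamma^{-1}\omega\qquad\text{and}\qquad\Gamma^{-1}+\{\pi_2(v_2)^2-1\}\Omega^{-1}. \tag{5.11}$$

For $T_1=(x_0+hv,u)$ and $\mathbf Z_1=z$ with $1+\|z\|\le\tau$, a change of variables yields

$$nh\,\bar\xi_1=K_1(v)\int_{u-hy\in\mathcal U}\Pi H_{(x_0,u-hy)}^{-1}D\big((v,y),z\big)K_2(y)f_2(u-hy)\,dy.$$

This is affine in $z$ with bounded coefficients. For $u$ in the interior of $\mathcal U$, Lemma 5.1(a) shows that the coefficients converge to those of

$$\frac{K_1(v)f_2(u)}{2fg}\,\varphi(v,m_2,z),$$

with all functions of $t$ evaluated at $(x_0,u)$. By Assumptions (1) and (7), the truncated conditional second moment matrix of $(1,\mathbf Z_1)$ converges to $\Lambda(x_0,u)$. The pair $(v,u)$ has density $hf(x_0+hv,u)$. Dominated convergence now gives

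$$n^2hE(\bar\xi_1\bar\xi_1^\top)\to\iint\frac{K_1(v)^2f_2(u)^2}{4(fg^2)(x_0,u)}\,E\big\{(\varphi\varphi^\top)(v,m_2,\mathbf Z)\mid T=(x_0,u)\big\}\,dv\,du.$$

By (5.11), the first diagonal entry is (3.3). This proves (3.1).

For (3.2), take $t_k=(X_k,u_0)$ and read the last $p$ coordinates in (5.9). By (5.5), the centring is $\frac12h^2\lambda_2\mathbf a''(u_0)+\boldsymbol\Delta_n$, with the same bounds on $\boldsymbol\Delta_n$. The limiting covariance becomes

$$\iint\frac{K_2(v)^2f_1(x)^2}{4(fg^2)(x,u_0)}\,E\big\{(\varphi\varphi^\top)(m_1,v,\mathbf Z)\mid T=(x,u_0)\big\}\,dv\,dx.$$

By (5.11), its lower right block is (3.4). ∎

## Appendix

Both inequalities can be found in [11, Chapters 2 and 3].

**Bernstein's inequality.** Let $\eta_1,\dots,\eta_n$ be independent centred real variables with $|\eta_i|\le b$ and $\sum_iE\eta_i^2\le b^2$. For $z\ge1$,

$$P\Big(\Big|\sum_i\eta_i\Big|>bz\Big)\le2\exp\Big(-\frac{z^2}{2+2z/3}\Big)\le2e^{-z/3}. \tag{A.1}$$

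**Efron–Stein inequality.** Let $W$ be a square integrable, vector valued, symmetric function of $n$ i.i.d. observations. Let $W^*$ be its value when the first observation is replaced by an independent copy. Then

$$E\|W-EW\|^2\le\tfrac n2\,E\|W-W^*\|^2. \tag{A.2}$$

## References

[1] H. Wong, R. Zhang, W.-c. Ip, and G. Li, "Functional-coefficient partially linear regression model," *Journal of Multivariate Analysis*, vol. 99, pp. 278–305, 2008.

[2] Y. Feng, G. Zuo, and L. Liu, "Least absolute deviation estimate for functional coefficient partially linear regression models," *Journal of Probability and Statistics*, vol. 2012, Article ID 131085, 2012.

[3] O. Linton and J. P. Nielsen, "A kernel method of estimating structured nonparametric regression based on marginal integration," *Biometrika*, vol. 82, pp. 93–100, 1995.

[4] P. Chaudhuri, "Nonparametric estimates of regression quantiles and their local Bahadur representation," *The Annals of Statistics*, vol. 19, pp. 760–777, 1991.

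[5] E. Kong, O. Linton, and Y. Xia, "Uniform Bahadur representation for local polynomial estimates of M-regression and its application to the additive model," *Econometric Theory*, vol. 26, 2010; arXiv:0709.1663.

[6] E. Guerre and C. Sabbah, "Uniform bias study and Bahadur representation for local polynomial estimators of the conditional quantile function," *Econometric Theory*, vol. 28, 2012; arXiv:1105.5038.

[7] G. Boente and A. Martínez, "Marginal integration M-estimators for additive models," arXiv:1509.04334, 2015.

[8] J. Jurečková, "Asymptotic relations of M-estimates and R-estimates in linear regression model," *The Annals of Statistics*, vol. 5, pp. 464–472, 1977.

[9] N. L. Hjort and D. Pollard, "Asymptotics for minimisers of convex processes," preprint, 1993; arXiv:1107.3806.

[10] W. Niemiro, "Asymptotics for M-estimators defined by convex minimization," *The Annals of Statistics*, vol. 20, pp. 1514–1533, 1992.

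[11] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*, Oxford University Press, 2013.
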